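# Stability of a Minimax Inequality for Vector-Valued Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask which mappings $f(x,y)$, defined on a product of open convex sets and with values in a finite-dimensional ordered space, satisfy the minimax inequality of Li and Wang stably. Stability means that, after any linear perturbation in $x$, the inequality holds on all pairs of compact convex subsets and is not vacuous on pairs of segments. For continuous cone-convex-concave mappings we give a necessary and sufficient condition. If such a mapping is also real analytic in finitely many variables and strictly cone-concave in $y$, then it is stable exactly when it is properly quasiconcave in $y$ or its efficient replies do not depend on $x$. For $C^2$ mappings with at least two $y$-variables which satisfy two nondegeneracy conditions, stability is equivalent to the two convexity hypotheses of Li and Wang.

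**Keywords**—Minimax inequalities, Proper quasiconcavity, Proper efficiency, Converse theorems.

For a continuous real function $f$ which is convex in $x$ and quasiconcave in $y$, the inequality

$$\min_{x\in X}\max_{y\in Y}f(x,y)\le\max_{y\in Y}\min_{x\in X}f(x,y)\tag{1}$$

holds on every pair of nonempty compact convex sets [1]. For mappings into a space ordered by a cone $C$, Li and Wang [2] studied the counterpart

$$\operatorname{Min}_p\bigcup_{x\in X}\operatorname{Max}f(x,Y)\subset\operatorname{Max}\bigcup_{y\in Y}\operatorname{Min}_wf(X,y)-C.\tag{2}$$

They took $f$ continuous, $C$-convex in $x$ and *properly* quasiconcave in $y$. They showed that the left side is then nonempty, and they proved (2) under a further inclusion hypothesis. Proper quasiconvexity also appears in the theorems of Ferro [3,4]. A second line of work, by Nieuwenhuis [5], Tanaka [6], and Shi and Ling [7], obtains inequalities of this kind for separated and uniformly same-order mappings. For those mappings the efficient replies of the maximizer do not depend on $x$.

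Both kinds of hypothesis are restrictive, and ordinary concavity cannot replace them. Take $C=\mathbb R^2_+$, $X=Y=[-\frac14,0]$ and

$$f(x,y)=\bigl(x^2+2xy-y^2,\;x^2+2xy-(y-1)^2\bigr).$$

The left side of (2) contains $(\frac18,-\frac{11}8)$, while the right side is $(0,-1)-C$. This suggests a question: are the two known kinds of hypothesis forced by the inequality itself? Both survive shrinking $X$ and $Y$ and adding a linear mapping of $x$, so we ask for all mappings for which (2) survives these operations. We answer this question for three classes of mappings.

We begin with the notation. Let $Z\ne\{0\}$ be a finite-dimensional space and $C\subset Z$ a closed convex pointed cone with nonempty interior. This is the setting of [2], since a cone with a compact base and an interior point makes the space locally compact. We write $z\le z'$ if $z'-z\in C$, and $z\ll z'$ if $z'-z\in\operatorname{int}C$. The dual cone is $C^+$, and $C^{+i}$ is its dense subset of functionals that are positive on $C\setminus\{0\}$. Fix $e\gg0$ and put

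$$\Theta=\{k\in C^+:ke=1\},\qquad\|z\|=\max_{k\in\Theta}|kz|.$$

The set $\Theta$ is compact, and $\|z\|<\omega$ means $-\omega e\ll z\ll\omega e$. Fix also $h\in\Theta\cap C^{+i}$ and $\kappa>0$ such that $c\le\kappa(hc)e$ for all $c\in C$.

**DEFINITION 1.** *(See [2,8].)* For $z\in S\subset Z$, we write

(i) $z\in\operatorname{Max}S$ if $S\cap(z+C)=\{z\}$;

(ii) $z\in\operatorname{Min}_wS$ if no $z'\in S$ satisfies $z'\ll z$, and symmetrically for $\operatorname{Max}_wS$;

(iii) $z\in\operatorname{Min}_pS$ if $(-C)\cap\operatorname{cl}\operatorname{cone}(S+C-z)=\{0\}$.

We use four elementary facts. A compact set $S$ lies in $\operatorname{Max}S-C$. A minimizer on $S$ of any $k\in C^{+i}$ belongs to $\operatorname{Min}_pS$. No other point of $\operatorname{cl}S$ lies below a point of $\operatorname{Min}_pS$. In particular, $\operatorname{Min}_pS\subset\operatorname{Min}_wS$.

**DEFINITION 2.** *(See [2,3].)* A mapping $\phi$ from a convex set into $Z$ is **$C$-convex**, **$C$-concave** or **strictly $C$-concave** if $k\phi$ is convex, concave or strictly concave, respectively, for every $k\in\Theta$. It is **properly quasiconcave** if each $y''\in[y,y']$ satisfies $\phi(y'')\ge\phi(y)$ or $\phi(y'')\ge\phi(y')$.

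Throughout, $U$ and $V$ are nonempty open convex subsets of Hausdorff locally convex spaces $E_1$ and $E_2$, and $f:U\times V\to Z$ is continuous. The letters $X$ and $Y$ denote nonempty compact convex subsets of $U$ and $V$. The set of **efficient replies** to $x\in U$ is

$$R_Y(x)=\{y\in Y:f(x,y)\in\operatorname{Max}f(x,Y)\}.$$

For a continuous linear $L:E_1\to Z$, put $f_L(x,y)=f(x,y)+Lx$. The mappings $f$ and $f_L$ have the same efficient replies. The value of $L$ at a given nonzero vector can be prescribed freely.

**DEFINITION 3.** The mapping $f$ is **minimax stable** if, for every $L$, the mapping $f_L$ satisfies (2) for all $X$ and $Y$, and the left side is nonempty whenever $X$ and $Y$ are segments.

The nonemptiness clause is a weak form of the corresponding assertion in [2]. Our main results are the following three theorems. Segments are oriented, and both orientations are allowed.

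**THEOREM 1.** *Let $f$ be continuous, $C$-convex in $x$ and $C$-concave in $y$. The following are equivalent.*

(a) *$f$ is minimax stable.*

(b) *For every segment $I\subset V$, the mapping $R_I$ has closed graph in $U\times I$, and it is constant near each $x$ for which $\operatorname{Max}f(x,I)$ has more than one element.*

(c) *If $J\subset U$ and $I\subset V$ are segments, $k\in\Theta$, and $kf(x,\cdot)$ is strictly increasing along $I$ for every $x\in J$, then $R_I$ is constant on $J$.*

Thus, on each segment, the efficient replies may move with $x$ only where they involve no trade-off between the criteria. For analytic, strictly concave mappings this leaves only the two known possibilities.

**THEOREM 2.** *Let $E_1=\mathbb R^n$ and $E_2=\mathbb R^l$. Let $f$ be real analytic, $C$-convex in $x$ and strictly $C$-concave in $y$. Then $f$ is minimax stable if and only if at least one of the following holds:*

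(i) *$f(x,\cdot)$ is properly quasiconcave for every $x\in U$;*

(ii) *$R_Y$ is constant on $U$ for every $Y$.*

The third theorem assumes no convexity. For differentiable $f$, write $G(x,y,w)=D_yf(x,y)w$.

**THEOREM 3.** *Let $E_1=\mathbb R^n$ and $E_2=\mathbb R^l$ with $l\ge2$. Let $f$ be of class $C^2$, and assume that*

(T) *for all $(x,y)\in U\times V$ and $w\ne0$ there is $d\in\mathbb R^n$ with $D_xG(x,y,w)d\gg0$;*

(N) *$G(x,y,w)\in C$ for at least one triple with $w\ne0$.*

*Then $f$ is minimax stable if and only if it is $C$-convex in $x$ and properly quasiconcave in $y$.*

By separation, (T) says that the mixed Hessian of $kf$ has rank $l$ everywhere, for every $k\in\Theta$. Condition (N) is automatic if $l\ge\dim Z$.

We prepare the proofs with three lemmas. For the mapping and the sets under consideration, put

$$A=\bigcup_{x\in X}\operatorname{Max}f(x,Y),\qquad B=\bigcup_{y\in Y}\operatorname{Min}_wf(X,y).$$

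Since $\operatorname{int}C$ is open, the relation $f(x,y)\in\operatorname{Min}_wf(X,y)$ is preserved when $(x,y)$ converges and $f$ converges uniformly. The same is true of $\operatorname{Max}_w$. In particular $B$ is compact, and (2) reads $\operatorname{Min}_pA\subset B-C$.

**LEMMA 1.** *Let $\phi$ be $C$-concave on an open interval containing $[0,1]$. Let $a\in[0,1]$ be the largest number such that $\phi$ is nondecreasing on $[0,a]$, and $b\in[0,1]$ the smallest such that $\phi$ is nonincreasing on $[b,1]$. For $0\le s<s'\le1$,*

$$\phi(s)\le\phi(s')\ \Rightarrow\ s<a,\qquad\phi(s')\le\phi(s)\ \Rightarrow\ s'>b.\tag{3}$$

*The efficient points of $[0,1]$ form the closed interval with endpoints $a$ and $b$. If $b\le a$, then $\phi$ is constant on this interval. If $a<b$, then $\phi$ is injective on it.*

**PROOF.** Suppose $\phi(s)\le\phi(s')$, and let $p=\phi'_+(s)$. By concavity,

$$0\le\frac{\phi(u)-\phi(s)}{u-s}\le p\qquad(s<u\le s').$$

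Let $W$ be the linear span of the order interval $[-p,p]$. This interval is a neighborhood of $0$ in $W$. We have $\phi(u)-\phi(s)\in W$ on $[s,s']$, and so $\phi'_+(u)\in W$ on $[s,s')$. Right derivatives of concave functions are right continuous. Hence $\phi'_+(u)\in p+[-p,p]\subset C$ for some $u\in(s,s')$. Then $\phi$ is nondecreasing on $[0,u]$, and $s<a$. The second implication is symmetric.

If $a<b$, then (3) shows that no value taken on $[a,b]$ lies below the value at another point. Every point outside $[a,b]$ is therefore dominated by $a$ or $b$, with a different value. If $b\le a$, then $\phi$ has a greatest value, and it takes this value exactly on $[b,a]$. ∎

**LEMMA 2.** *Let $f$ be minimax stable, and let $X=[x_0,x_1]$ and $Y$ be segments. Suppose that $f_L(x_0,y)\ll f_L(x,y)$ for all $x\in X\setminus\{x_0\}$ and $y\in Y$, and that $f_L(x_0,Y)$ has a greatest element $z_0$. Then, for the mapping $f_L$, we have $z_0\in\operatorname{Min}_pA$. If $A$ is compact, then $A\subset z_0+C$.*

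**PROOF.** Write $z_0=f_L(x_0,y_0)$. We have $B\subset f_L(x_0,Y)\subset z_0-C$. Let $z=f_L(x,y)\in\operatorname{Min}_pA$, where $y\in R_Y(x)$. By (2), $z\le z_0$. If $x\ne x_0$, then $z\ll f_L(x,y_0)$, which is impossible. So $x=x_0$ and $z=z_0$. As $\operatorname{Min}_pA$ is nonempty, it equals $\{z_0\}$.

If $A$ is compact, every $k\in C^{+i}$ attains its minimum on $A$, and it can do so only at $z_0$. This gives $A\subset z_0+C$. ∎

The next lemma uses Browder's fixed point theorem [9]: a set-valued self-mapping of a nonempty compact convex subset of a Hausdorff topological vector space has a fixed point if its values are nonempty and convex and its inverse values are open.

**LEMMA 3.** *Let $f$ be $C$-convex in $x$, and let $kf(x,\cdot)$ be quasiconcave for all $k\in\Theta$ and $x\in U$. Suppose that $X$ and $Y$ satisfy*

(K) *if $x_0,x_1\in X$, $y\in R_Y(x_0)$, $y'\in Y$ and $f(x_1,y)\le f(x_1,y')$, then $hf(x,y')\le hf(x,y)$ for some $x\in[x_0,x_1]$.*

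*Then $\operatorname{Min}_wA\subset B$. In particular, $f$ is minimax stable if it is $C$-convex in $x$ and properly quasiconcave in $y$.*

**PROOF.** Let $\bar z\in\operatorname{Min}_wA$, with $\bar z\in\operatorname{Max}f(\bar x,Y)$. After translations, $\bar x=0$ and $\bar z=0$. The set $Y_0=\{y\in Y:f(0,y)\ge0\}$ is nonempty, compact and convex. Moreover $f(0,\cdot)=0$ on $Y_0$, and $Y_0\subset R_Y(0)$.

Suppose $0\notin B$. Then each $y\in Y_0$ has some $x\in X$ with $f(x,y)\ll0$. By compactness there are a polytope $D\subset X$ and $\delta>0$ such that the convex sets

$$S(y)=\{x\in D:f(x,y)\ll-\delta e\},\qquad y\in Y_0,$$

are all nonempty. For $x\in\operatorname{span}D$ and $y\in Y_0$, define

$$g(x,y)=\lim_{t\downarrow0}\frac{hf(tx,y)}t,\qquad M(x)=\sup_{y\in Y_0}g(x,y).$$

The limit is an infimum over $t$, so $g(x,\cdot)$ is quasiconcave. Since $U$ is open and $Y_0$ is compact, $g(\cdot,y)$ and $M$ are finite sublinear functions on a finite-dimensional space. They are therefore continuous. Put $\varepsilon=\delta/\kappa$ and

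$$T(x)=\{y\in Y_0:g(x,y)>M(x)-\varepsilon\}.$$

Browder's theorem applies to $(x,y)\mapsto S(y)\times T(x)$ on $D\times Y_0$. Fix $x\in S(y)$ with $y\in T(x)$.

For $0<t\le1$, choose $y_t\in R_Y(tx)$ with $f(tx,y_t)\ge f(tx,y)$. Let $y^*$ be a cluster point of $y_t$ as $t\downarrow0$. Then $y^*\in Y_0$, so $hf(\tau x,y^*)/\tau<g(x,y)+\varepsilon$ for some $\tau\in(0,1]$. By continuity, there is $t\in(0,\tau)$ with

$$\frac{hf(\tau x,y_t)-hf(tx,y_t)}{\tau-t}<g(x,y)+\varepsilon.$$

By (K), there is $t'\in[0,t]$ with $hf(t'x,y_t)\le hf(t'x,y)$. Convexity gives

$$\begin{aligned}hf(tx,y_t)-hf(t'x,y_t)&\le(t-t')(g(x,y)+\varepsilon),\\ hf(tx,y)-hf(t'x,y)&\ge(t-t')g(x,y).\end{aligned}$$

Thus $h$ is at most $\varepsilon t$ at the vector $f(tx,y_t)-f(tx,y)\in C$. Consequently

$$f(tx,y_t)\le f(tx,y)+\kappa\varepsilon te\le t\bigl(f(x,y)+\delta e\bigr)\ll0.$$

Since $f(tx,y_t)\in A$, this contradicts $0\in\operatorname{Min}_wA$.

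For the last assertion, let $f(x,\cdot)$ be properly quasiconcave. A segment $[y,y']$ is covered by the two nonempty closed sets on which $f(x,\cdot)\ge f(x,y)$ and $f(x,\cdot)\ge f(x,y')$, so these sets meet. Hence a maximal element of $f(x,Y)$ is its greatest element (compare [3]). Therefore (K) holds with $x=x_0$. Also $R_Y(x)$ is the set of maximizers of $hf(x,\cdot)$, so $A$ is compact and $\operatorname{Min}_pA\ne\emptyset$. The same reasoning applies to every $f_L$. ∎

**PROOF OF THEOREM 1.** Parametrize a segment $I\subset V$ by $s\in[0,1]$. Let $a(x)$ and $b(x)$ be the numbers of Lemma 1 for $f(x,\cdot)$. The function $a$ is upper semicontinuous. By (3), on a subsegment $[s_0,s_1]$ the number $a(x)$ is replaced by the point of $[s_0,s_1]$ nearest to it. Under the premise of (c), we have $b(x)=1$ and

$$R_I(x)=[a(x),1]\qquad(x\in J).\tag{4}$$

*(a) implies (c).* Parametrize $J$ by $t\in[0,1]$, and write $f(t,s)$ and $a(t)$. It suffices to treat each initial segment $[0,s]$ of $I$ with $s<1$. By concavity and compactness, we may thus assume that all difference quotients of $kf$ in $s$ are at least some $\gamma>0$.

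We use two facts about a finite convex-concave function on an open rectangle [10, Theorems 35.1 and 35.6]. It is locally Lipschitz. Its one-sided derivative in any direction $(\xi,\zeta)$ exists and is the sum of those in the directions $(\xi,0)$ and $(0,\zeta)$. Both facts apply to $f(t,s)$, because $\Theta$ spans $Z^*$.

First, $a$ is continuous. Otherwise, after reversing $J$ if necessary, there are $t_j\downarrow t_0$ and $s_0$ with $a(t_j)\le s_0<a(t_0)$. Take $X=[t_0,1]$ and $Y=[s_0,a(t_0)]$, and let the slope of $L$ along $J$ be a large multiple of $e$. By Lemma 2, $z_0=f_L(t_0,a(t_0))\in\operatorname{Min}_pA$. But the points $f_L(t_j,s_0)\in A$ converge to $f_L(t_0,s_0)$, which lies below $z_0$ and differs from it. This is a contradiction.

Next let $a(t_1)<a(t_0)$, and consider the rectangle $X\times Y$ with opposite corners $(t_0,a(t_0))$ and $(t_1,a(t_1))$. Suppose that on this rectangle all difference quotients of $f$ in $t$ are at distance less than $\omega$ from one vector $p$. We claim that

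$$\gamma\,|a(t_0)-a(t_1)|\le2\omega\,|t_0-t_1|.\tag{5}$$

We may assume $t_0<t_1$. Give $L$ the slope $\omega e-p$. The difference quotients of $f_L$ in $t$ then lie strictly between $0$ and $2\omega e$. Since $a$ is continuous, $A$ is compact, and Lemma 2 yields

$$f_L(t_0,a(t_0))\le f_L(t_1,a(t_1))\le f_L(t_0,a(t_1))+2\omega(t_1-t_0)e.$$

Applying $k$ proves (5). As $f$ is Lipschitz, so is $a$.

If $a$ is not constant, it has a derivative $\alpha\ne0$ at some $\bar t\in(0,1)$. By the two facts quoted above, there are $p,q\in Z$ such that, as $\varepsilon\downarrow0$,

$$f^\varepsilon(\xi,\zeta):=\frac{f(\bar t+\varepsilon\xi,\,a(\bar t)+\varepsilon\alpha\zeta)-f(\bar t,a(\bar t))}{\varepsilon}\longrightarrow\xi p+\zeta q$$

uniformly on $[0,3]^2$. By convexity, the difference quotients of $f^\varepsilon(\cdot,\zeta)$ on $[1,2]$ lie between $f^\varepsilon(1,\zeta)-f^\varepsilon(0,\zeta)$ and $f^\varepsilon(3,\zeta)-f^\varepsilon(2,\zeta)$. So they converge to $p$ uniformly. Thus (5) applies to the two points $\bar t+\varepsilon$ and $\bar t+2\varepsilon$ with $\omega\to0$. This gives $\gamma|\alpha|\le0$, a contradiction.

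*(b) implies (c).* By (4) and the closedness of the graph, $a$ is continuous on $J$. If $a(x_0)<1$, the set $\{x\in J:a(x)=a(x_0)\}$ is both closed and open in $J$, so it equals $J$. Otherwise $a=1$ on $J$.

*(c) implies (b).* Let $0<s<s'\le1$ and let $N\subset U$ be convex. Concavity and (c), applied to $[0,s]$, give

$$kf(x,s')>kf(x,s)\ \text{ for all }x\in N\quad\Longrightarrow\quad\min\{a(x),s\}\ \text{ is constant on }N.\tag{6}$$

Fix $x_0$, and put $a_0=a(x_0)$ and $b_0=b(x_0)$. The set $\operatorname{Max}f(x_0,I)$ has more than one element exactly when $a_0<b_0$. In that case choose $s\in(a_0,b_0)$. By (3), $kf(x_0,b_0)>kf(x_0,s)$ for some $k\in\Theta$. This inequality persists near $x_0$, so $a=a_0$ near $x_0$ by (6). Symmetrically, $b=b_0$ near $x_0$.

It remains to check closedness of the graph over a point $x_0$ with $b_0\le a_0$. Let $s_0\notin R_I(x_0)$. By symmetry we may assume $s_0<b_0$. Choose $s\in(s_0,b_0)$. Then $hf(x_0,b_0)>hf(x_0,s)$. For $x$ near $x_0$, (6) gives $a(x)\ge s$, and $hf(x,\cdot)$ is strictly increasing on $[0,s]$. So $R_I(x)$ misses $[0,s)$, as required.

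*(c) implies (a).* The hypotheses and (c) pass to $f_L$, so it suffices to treat $f$. By (b), $A$ is compact when $Y$ is a segment, and then $\operatorname{Min}_pA\ne\emptyset$. For arbitrary $X$ and $Y$, we verify (K).

Suppose (K) fails for $x_0,x_1,y,y'$, and put $I=[y,y']$. By compactness there is a small $s>0$ with $hf(x,1)>hf(x,s)$ for all $x\in[x_0,x_1]$. By (3), $a(x_1)>0$. By (6), $a(x_0)>0$. Since $hf(x_0,\cdot)$ is strictly increasing on $[0,s]$, this contradicts $y\in R_Y(x_0)$. So (K) holds, and Lemma 3 gives (2). ∎

**PROOF OF THEOREM 2.** Condition (i) is sufficient by Lemma 3, and (ii) is sufficient by Theorem 1. Conversely, let $f$ be minimax stable.

We first show that, for each segment $I$, the mapping $R_I$ is either constant on $U$ or single-valued on all of $U$. By strict concavity and (b), $R_I$ is locally constant wherever its value is a nondegenerate interval. Let $R_I(x_0)$ be such an interval. Then the set $\{x:R_I(x)=R_I(x_0)\}$ is open. At a limit point $x\in U$ of this set we have $R_I(x)\supset R_I(x_0)$, so $R_I$ is constant near $x$. The set is therefore closed as well, and it equals $U$.

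Suppose that (ii) fails, say $y_0\in R_Y(x_1)\setminus R_Y(x_0)$. Let $y_0+w\in Y$ dominate $y_0$ at $x_0$. On $I=[y_0,y_0+w]$, the mapping $R_I$ is not constant. So it is single-valued, with $R_I(x_1)=\{y_0\}\ne R_I(x_0)$. By Lemma 1 and strict concavity, a point $y$ strictly between these two replies satisfies

$$G(x_1,y,w)\ll0\ll G(x_0,y,w).\tag{7}$$

This is an open condition on $(x_0,x_1,y,w)$. Whenever it holds, $R_I$ is nonconstant, hence single-valued, for every segment $I\subset V$ of direction $w$ having $y$ as an inner point. By Lemma 1, $G(x,y',w)\in C\cup(-C)$ for all $x\in U$ and all $y'\in V\cap(y+\mathbb Rw)$. The intermediate value theorem for $hG$ then gives

$$G(x,y,w)=0\quad\text{for some }x\in[x_0,x_1].\tag{8}$$

We claim that $G$ takes all its values in $C\cup(-C)$. For $l=1$ this has just been proved, so let $l\ge2$.

Suppose that $D_yf$ has rank at least two somewhere. By analyticity it does so on an open dense set, and we may assume that this set contains the point $(x_0,y)$ in (7). Put $x_t=(1-t)x_0+tx_1$. The analytic set $\{(t,y'):D_yf(x_t,y')=0\}$ has at most one point for each $t$, by strict concavity. A real analytic set is a countable union of analytic submanifolds [11], and here each of them has dimension at most one. The projection of this set to $V$ thus has measure zero. After a small change of $y$, we may assume that $D_yf(x_t,y)\ne0$ for all $t\in[0,1]$.

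The rank of $D_yf(x_t,y)$ has one value $r\ge2$ for all but finitely many $t\in[0,1]$. The union of the kernels therefore consists of finitely many proper subspaces and a smooth image of a manifold of dimension $1+l-r<l$. So it has measure zero. By (8), however, it contains a neighborhood of $w$. This contradiction shows that $\operatorname{rank}D_yf\le1$ everywhere.

Now suppose that some $G(x,y,w)$ is outside $C\cup(-C)$. Choose $k_1,k_2\in\Theta$ with $k_1G(x,y,w)>0>k_2G(x,y,w)$. Near $y$, the gradients of $k_1f(x,\cdot)$ and $k_2f(x,\cdot)$ are nonzero and point in opposite directions. Following a level curve of the first function, we find $y'\ne y$ at which both functions have the same values as at $y$. By strict concavity, both gradients at $y$ are positive on $y'-y$. This is impossible, and the claim is proved.

Along each segment of direction $w$, the function $hG(x,\cdot,w)$ decreases. By the claim, $f(x,\cdot)$ is first nondecreasing and then nonincreasing there. This gives (i). ∎

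**PROOF OF THEOREM 3.** Sufficiency is part of Lemma 3. Let $f$ be minimax stable. Given $(x_0,y_0,w)$ and a direction $d$, we write $f(t,s)$ for $f(x_0+td,y_0+sw)$, and the subscripts $t,s$ denote partial derivatives.

*Step 1: $G$ takes no value in $\partial C\setminus\{0\}$.* Suppose that $c=G(x_0,y_0,w)$ is such a value. By (T), choose $d$ and $r>0$ so that $hf_s>0$ and $f_{st}\ll0$ on $[-r,r]^2$. Then $f_s(t,0)\gg0$ for $t<0$, and $f_s(t,0)\notin C$ for $t>0$. Choose $Y=[-\sigma,0]$, with $0<\sigma\le r$, on which $f_s(-r,\cdot)\gg0$.

Consider the set of $t\in[-r,r]$ for which $f(t,0)$ is the greatest element of $f(t,Y)$. It is closed, contains $-r$, and contains no positive number. Let $t^*$ be its maximum. Apply Lemma 2 on $X=[t^*,r]$, with the slope of $L$ a large multiple of $e$. We obtain $z_0=f_L(t^*,0)\in\operatorname{Min}_pA$.

For each $t>t^*$ there is a nonzero $s(t)\in R_Y(t)$. If $t^*<0$, then $f_s\gg0$ near $(t^*,0)$, so $s(t)$ has a cluster point $\bar s<0$ as $t\downarrow t^*$. Then $f_L(t^*,\bar s)\in\operatorname{cl}A$ lies below $z_0$ and differs from it, which is impossible. Hence $t^*=0$.

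The set $\Theta_0=\{k\in\Theta:kc=0\}$ is nonempty. Call $\beta>0$ admissible if $kf_{st}(0,0)-\beta kf_{ss}(0,0)<0$ for some $k\in\Theta_0$. All small $\beta$ are admissible. For such $\beta$ and $k$, and for small $t>0$, we have $kf_s(t,\cdot)<0$ on $[-\beta t,0]$. Together with $hf_s>0$, this shows that $-\beta t\in R_Y(t)$. Thus, with $p=\partial_tf_L(0,0)$,

$$f_L(t,-\beta t)=z_0+t(p-\beta c)+o(t)\in A.\tag{9}$$

If $kf_{ss}(0,0)\ge0$ for some $k\in\Theta_0$, then every $\beta$ is admissible. Letting $t\downarrow0$ and then $\beta\to\infty$ gives $-c\in\operatorname{cl}\operatorname{cone}(A-z_0)$, a contradiction. So $kf_{ss}(0,0)<0$ for all $k\in\Theta_0$. Since $\Theta$ is compact, there is a square about the origin on which each $k\in\Theta$ has either $kf_s>0$ throughout or $kf_{ss}<0$ throughout.

Fix an admissible $\beta$. Choose a new $L$ for which $p=\eta e$ with $0<\eta<\beta hc$, and put $z_0=f_L(0,0)$. Take $X=[0,\rho]$ and $Y=[-\rho,0]$, with $\rho\le\sigma$ so small that $X\times Y$ lies in this square and $\partial_tf_L\gg0$ on it. By the property of the square, a point $s<0$ belongs to $R_Y(t)$ exactly when $f_s(t,s)\notin\operatorname{int}C$. The point $0$ always belongs to $R_Y(t)$. Hence $A$ is compact, and Lemma 2 gives $A\subset z_0+C$. But (9) still holds, and $h(p-\beta c)<0$. This contradiction completes Step 1.

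*Step 2: $G\gg0$, $G=0$ or $G\ll0$, according to the sign of $hG$.* The set $U\times V\times(\mathbb R^l\setminus\{0\})$ is connected. Its subset on which $G\in C\cup(-C)$ is closed, and it is nonempty by (N). We show that this subset is open.

At a triple with $G\ne0$, this follows from Step 1, applied to $w$ or $-w$. At a triple with $G=0$, use (T) to choose $d$ and $r$ such that, for all nearby triples, the curve $t\mapsto G(x+td,y,w)$ is increasing on $[-r,r]$ and runs from $-\operatorname{int}C$ to $\operatorname{int}C$. This curve meets $\partial C$, so by Step 1 it passes through $0$. It therefore lies in $C\cup(-C)$. Thus $G\in C\cup(-C)$ everywhere, and Step 1 gives the assertion.

We now obtain a local model. Let $G(x_0,y_0,w)=0$ with $w\ne0$, and let $d$ be such that $c=f_{st}(0,0)$ has $hc>0$. By (T), the equation $hG(x,y_0+sw,w)=0$ defines a $C^1$ hypersurface in the variables $(x,s)$. By Step 2, $G$ vanishes on it. So the derivative of $G$ in $(x,s)$ has rank one there, and by (T) its range meets $\operatorname{int}C$. Hence $c\gg0$, and $f_{ss}(0,0)=\nu c$ for some real $\nu$.

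Put $P=f_{tt}(0,0)$. For a given $\lambda\in\mathbb R$, choose $L=L_\varepsilon$ with $\partial_tf_L(0,0)=\varepsilon\lambda c$. As $\varepsilon\downarrow0$, uniformly on bounded sets,

$$\frac{f_L(\varepsilon\xi,\varepsilon\zeta)-f_L(0,0)}{\varepsilon^2}\longrightarrow q(\xi,\zeta):=\tfrac12\xi^2P+\bigl(\lambda\xi+\xi\zeta+\tfrac12\nu\zeta^2\bigr)c.\tag{10}$$

*Step 3: $f(x,\cdot)$ is properly quasiconcave.* We first show that $\nu\le0$. Otherwise, rescale $d$ so that $\nu=1$. Take $\lambda=0$, $X=[-\rho,\rho]$ and $Y=[-1,1]$ in the variables $(\xi,\zeta)$, where $\rho>0$ and $-c\le\rho P\le c$. Apply stability to the mappings in (10) and pass to a subsequence. This gives $\xi\in X$, $\zeta\in Y$ and

$$z\in\operatorname{Max}_wq(\xi,Y),\qquad z'\in\operatorname{Min}_wq(X,\zeta),\qquad z\le z'.$$

Here $z=\frac12\xi^2P+(|\xi|+\frac12)c\ge\frac12c$. But $q(0,\zeta)\ll\frac12c$ if $|\zeta|<1$, and $q(-\rho\zeta,\zeta)\ll\frac12c$ if $|\zeta|=1$. This contradicts the weak minimality of $z'$.

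Now suppose that $s\mapsto hG(x,y_0+sw,w)$ is negative at some $s_1$ and positive at some $s_2>s_1$. Apply Sard's theorem to the projection of the above hypersurface to $U$, which is a $C^1$ mapping between manifolds of dimension $n$. After a small change of $x$, all zeros in $(s_1,s_2)$ are simple. One of them has positive derivative, contrary to $\nu\le0$. By Step 2, $f(x,\cdot)$ is therefore first nondecreasing and then nonincreasing on every segment.

*Step 4: $f(\cdot,y)$ is $C$-convex.* Fix $(x_0,y_0)$. Since $l\ge2$, there is $w\ne0$ with $hG(x_0,y_0,w)=0$, and then $G(x_0,y_0,w)=0$. The directions $d$ with $hD_xG(x_0,y_0,w)d\ne0$ are dense, and $P$ is even in $d$. So it suffices to prove that $P\in C$ in (10).

Suppose not, and choose $k\in C^{+i}$ with $kP<0$. Take $X=[-1,1]$, $Y=[-\rho,\rho]$ and $\lambda=-\rho/2$, where $\rho>0$ and $|\nu|\rho<\frac12$. Let $Q(\xi)$ be the greatest element of $q(\xi,Y)$. Then

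$$Q(\xi)=\tfrac12\xi^2P+O(\rho),\qquad Q(\xi)=q(\xi,\rho\operatorname{sgn}\xi)\quad\text{for }|\xi|\ge\tfrac12.$$

For small $\rho$, all minimizers of $kQ$ satisfy $|\xi|>\frac12$. On each of these two intervals $kQ$ is strictly concave, and $Q(-1)=Q(1)+\rho c$. So the only minimizer is $\xi=1$.

By Step 3, the mappings on the left of (10) also attain greatest values over $Y$, and these converge uniformly to $Q$. The minimizers of $k$ on the corresponding sets $A$ are properly minimal and converge to $Q(1)$. Passing to the limit in (2), we find $\zeta\in Y$ and $z'\in\operatorname{Min}_wq(X,\zeta)$ with $Q(1)\le z'$. However, $q(1,\zeta)\ll Q(1)$ if $\zeta<\rho$, and $q(-1,\rho)=Q(1)-\rho c\ll Q(1)$. This contradiction finishes the proof. ∎

For biaffine and quadratic mappings the criteria become explicit.

**COROLLARY 1.** *Let $U=\mathbb R^n$ and $V=\mathbb R^l$.*

(i) *A mapping that is affine in each variable is minimax stable if and only if, for every $w$, the affine subspace $S_w=\{G(x,0,w):x\in\mathbb R^n\}$ is a point, a line through the origin, or disjoint from $C\setminus\{0\}$.*

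(ii) *A polynomial mapping of degree two that is $C$-convex in $x$ and strictly $C$-concave in $y$ is minimax stable if and only if it has the form $u(x)+v(y)$, or the form $u(x)+\varphi(x,y)c$ with $\varphi$ real and $c\gg0$.*

**PROOF.** We first note that an affine subspace $S$ which contains a point $c\in C\setminus\{0\}$ and satisfies $S\cap\{h>0\}\subset C$ is either $\{c\}$ or $\mathbb Rc$. Indeed, let $p\ne0$ be a direction of $S$ with $hp\ge0$. Then $c+\mathbb R_+p\subset C$, so $p\in C$ and $hp>0$. The point $c-(hc/hp)p$ lies in $C\cap\ker h=\{0\}$.

In case (i), condition (c) says that, for each $w$ and each $k\in\Theta$, the set $S_w\cap\{k>0\}$ lies in $C$ or misses $C$. The three listed types have this property. Taking $k=h$ shows that no other type does.

In case (ii), both forms are stable by Theorem 2. Conversely, let $f$ be stable. Let $H$ be the constant symmetric bilinear mapping $D_y^2f$, so that $H(w,w)\ll0$ for $w\ne0$.

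Suppose the efficient replies are constant. Given $w\ne0$, choose $y\in\mathbb Rw$ with $G(0,y,w)\gg0$. Then $y$ is inefficient in $[y,y+w]$ for every $x$, so $G(x,y,w)\gg0$ for every $x$. Since $C$ contains no line, the constant mixed Hessian vanishes, and $f$ has the first form.

Otherwise the proof of Theorem 2 gives $G\in C\cup(-C)$ everywhere. By the opening observation, the range of $G(\cdot,\cdot,w)$ is the line $\mathbb RH(w,w)$. For $w'$ near $w$, the nonzero vector $H(w,w')$ lies on the lines belonging to both $w$ and $w'$. So the line is locally constant in $w\ne0$. It is also even in $w$, hence constant, and $f$ has the second form. ∎

**REMARK 1.** Theorem 1 also yields stable mappings outside the two classes of Theorem 2. If $\dim Z\ge2$, one example is $f(x,y)=xy$ with $x\in\mathbb R$ and $y\in Z$, by Corollary 1. So strict concavity cannot be omitted from Theorem 2.

Nor can analyticity be weakened to smoothness. Take $C=\mathbb R^2_+$, $e=(1,1)$, $U=(-1,1)$, $V=\mathbb R^2$ and

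$$f(x,y)=\bigl(-|y|^2+\varepsilon x\chi(y)\bigr)e+\varepsilon\psi(y)(1,0).$$

Here $\varepsilon>0$ is small, $\chi$ and $\psi$ are smooth with compact supports in $\{|y|<1\}$ and $\{|y|>2\}$ respectively, $\nabla\chi(0)\ne0$, and $\psi$ is not radial. At each $y$, either $G$ is a multiple of $e$ for all $x$, or it does not depend on $x$. This gives (c). Both alternatives of Theorem 2 fail, since $D_yf$ has rank two somewhere and the replies near $y=0$ move with $x$.

**REMARK 2.** The closest earlier results are the sufficient conditions in [2–7]. Some of them use weakly maximal inner sets, whereas our theorems concern (2) as it is formulated in [2]. The additional inclusion hypothesis of [2] can already be removed by their own scalarization argument, and we claim no novelty for that point. The use of Browder's theorems in vector minimax problems follows Tanaka [12]. Hamel and Löhne [13] discuss the disagreement between minimax and maximin values in matrix games and propose a different solution concept.

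Asking that a duality statement survive all linear perturbations is an idea from stable conjugate duality [14], and (T) is modeled on the nondegeneracy condition for mixed Hessians in optimal transport. Scalar converses of other kinds appear in [15], for the strategy sets, and in [16], for the evaluation of lotteries. We know of no published necessary condition on $f$ of the present kind for (2). The obstruction in Theorem 1 has no scalar counterpart, since (c) always holds when $Z=\mathbb R$.
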